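# A SQUARE-ROOT LAW FOR THE PENALTY PARAMETER IN EQUALITY CONSTRAINED OPTIMIZATION WITH RANK-DEFICIENT JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix-free algorithm of Curtis, Nocedal, and Wächter confines its normal step to a ball of radius $\omega\|A^Tc\|$. We ask how fast its penalty parameter $\pi_k$ can diverge on convergent runs with analytic constraints and bounded Hessian approximations. If the limit is feasible, then $\pi_k=O(\sqrt k)$, however degenerate the constraints are, in three settings: (i) runs dominated by their normal steps; (ii) runs that approach the limit transversally from lower objective values, under a curvature bound satisfied by every linear objective; and (iii) runs with exact linear solves, for one constraint and almost every linear objective. In setting (ii), if $\pi_k$ is unbounded and the infeasibility is eventually nonincreasing, then $\pi_k=O(\sqrt k)$ if and only if the limit is feasible, in which case $\pi_k$ grows at least like $k^{1/3}$. The exponents are sharp. The main tool is a two-sided version of the Łojasiewicz rate estimates for descent sequences.

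**Key words.** constrained optimization, rank-deficient Jacobians, penalty parameter, trust regions, convergence rates, Łojasiewicz inequality

**AMS subject classifications.** 32B20, 49M37, 65K05, 90C30, 90C55

## 1. Introduction

Line search methods for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t. } c(x)=0,\qquad c:\mathbb R^n\to\mathbb R^t,\tag{1.1}$$

often measure progress with the penalty function $\phi(x;\pi)\triangleq f(x)+\pi\|c(x)\|$. Their analysis usually shows that $\pi$ settles if the constraint Jacobian $A$ keeps full row rank. At an infeasible limit, or at a solution without Lagrange multipliers (see, e.g., [2]), the parameter may diverge, and much less is known.

Algorithm TRINS of Curtis, Nocedal, and Wächter [8] was designed for such problems. Its distinctive component is the normal subproblem

$$\min_{v}\ \tfrac12\|c_k+A_kv\|^2\quad\text{s.t. } \|v\|\le\omega\|A_k^Tc_k\|.\tag{1.2}$$

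Theorem 3.3 of [8] gives $A_k^Tc_k\to0$ without a rank assumption. The accompanying code reports local infeasibility when this quantity is small and $\pi_k$ exceeds a fixed threshold. Subproblem (1.2) has since been used in interior-point methods [7, 9] and stochastic methods [4, 13]. We know of no sharp estimate for the growth of the penalty parameter in any of these methods.

In this paper we ask how fast $\pi_k$ grows, and whether its growth distinguishes a degenerate feasible limit from an infeasible one. Consider minimizing $-x$ subject to $x^\ell=0$, with $\ell\ge2$, from a small $x_0>0$. A step toward the origin reduces $\phi$ only if $\pi$ is at least of order $x^{1-\ell}$, so Newton steps make $\pi_k$ grow geometrically. Subproblem (1.2) instead gives $x_{k+1}=x_k-\omega\ell x_k^{2\ell-1}$. Then $x_k$ has order $k^{-1/(2\ell-2)}$, and $\pi_k$ has order $\sqrt k$ *for every* $\ell$. We show that this cancellation persists for arbitrary analytic constraints and inexact steps, for the classes of runs defined in §2.

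The difficulty is that an upper bound on $\pi_k$ requires a *lower* bound on the error. The Łojasiewicz inequality gives convergence of descent methods [1] and upper bounds on the error [3], but it does not prevent a run from alternating between fast and slow regimes. For gradient flows, Kurdyka, Mostowski, and Parusiński [11] proved that each convergent trajectory has a rational characteristic exponent, and Choi and Hung [6] obtained exact decay rates. These are the closest results that we know. We take the idea of characteristic exponents from [11] and extend it to discrete sequences whose steps need not follow the gradient. Tangential steps, which can increase the infeasibility, are handled by passing to a suitable subsequence.

Section 2 recalls the algorithm, and §3 contains the results and their proofs. The examples in §4 show that the exponents are sharp and that some restriction on the run is necessary. We close in §5.

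**Notation.** Norms are Euclidean, $g\triangleq\nabla f$, and $h\triangleq\frac12\|c\|^2$, so that $\nabla h=A^Tc$. Subscripts $k$ and $*$ denote evaluation at $x_k$ and $x_*$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$, where $C>0$ may depend on the problem and the run. We write $a_k\asymp b_k$ if also $b_k\lesssim a_k$.

## 2. The Method and Two Classes of Runs

We list the properties of Algorithm TRINS that we use. Its parameters include $\omega,\psi,\theta,\zeta,\delta_\pi,\pi_{-1}>0$ and $\epsilon,\tau,\eta\in(0,1)$, with $\sigma=\tau\epsilon$.

The normal step $v_k\in\operatorname{range}(A_k^T)$ is feasible for (1.2), and its reduction
$$P_k\triangleq\|c_k\|-\|c_k+A_kv_k\|$$
is at least a fixed fraction of that of the Cauchy point. The full step $d_k=v_k+u_k$ comes from an approximate solution of

$$\begin{bmatrix}W_k&A_k^T\\A_k&0\end{bmatrix}\begin{bmatrix}d_k\\ \delta_k\end{bmatrix}=-\begin{bmatrix}g_k+A_k^T\lambda_k\\-A_kv_k\end{bmatrix},\tag{2.1}$$

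where $W_k$ is symmetric. A run is *exact* if (2.1) is always solved exactly.

**Tangential component condition.** *Every step satisfies*

$$\|u_k\|\le\psi\|v_k\|\tag{2.2}$$

*or*

$$\tfrac12u_k^TW_ku_k\ge\theta\|u_k\|^2\quad\text{and}\quad(g_k+W_kv_k)^Tu_k+\tfrac12u_k^TW_ku_k\le\zeta\|v_k\|.\tag{2.3}$$

Let $\Theta_k\triangleq\max\{\frac12u_k^TW_ku_k,\theta\|u_k\|^2\}$. The penalty parameter changes only if

$$\|c_k\|-\|c_k+A_kd_k\|\ge\epsilon P_k>0\tag{2.4}$$

and

$$\pi_{k-1}<\pi_k^{trial}\triangleq\frac{g_k^Td_k+\Theta_k}{(1-\tau)(\|c_k\|-\|c_k+A_kd_k\|)},\tag{2.5}$$

and its new value is then $\pi_k=\pi_k^{trial}+\delta_\pi$. A step that satisfies the tangential component condition, (2.4), and the first block equation of (2.1) is always accepted, and for such a step (2.5) always triggers the update.

**Model reduction condition.** *Every nonzero step satisfies*

$$\Delta m_k\triangleq-g_k^Td_k+\pi_k(\|c_k\|-\|c_k+A_kd_k\|)\ge\Theta_k+\sigma\pi_kP_k.\tag{2.6}$$

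Finally, $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the first of $1,\frac12,\frac14,\dots$ with

$$\phi(x_k+\alpha_kd_k;\pi_k)\le\phi(x_k;\pi_k)-\eta\alpha_k\Delta m_k.\tag{2.7}$$

Iterations with $d_k=0$ change neither $x$ nor $\pi$, and we do not count them. Our upper bounds on $\pi_k$ remain valid if they are counted.

For a run with $x_k\to x_*$, define
$$e_k\triangleq\|x_k-x_*\|,\qquad z_k\triangleq\|c_k\|-\|c_*\|,\qquad D_k\triangleq f_*-\inf_{j\ge k}f_j .$$
The sequence $\{D_k\}$ is nonincreasing and tends to zero.

**Normal runs.** *A run is normal if $\|u_k\|\lesssim\|v_k\|$ and (2.4) holds for all large $k$.*

For example, an exact run is normal if $n=t$ and every $A_k$ is nonsingular, or if $f$ is constant and $W_k=I$. In both cases $u_k=0$.

**Transversal runs.** *A run is transversal if $e_k\lesssim D_k$. It is weakly transversal if this estimate holds along the index set*
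$$\mathcal U\triangleq\{k: f_{k+1}\ge f_k\ \text{ or }\ \pi_k>\pi_{k-1}\}.$$

A run is transversal if all limit points of $(x_k-x_*)/e_k$ are strict descent directions for $f$ at $x_*$. This is the situation in which the objective resists the approach to feasibility at first order. Transversality places no restriction on the ratio $\|u_k\|/\|v_k\|$.

## 3. Analysis of the Penalty Parameter

The following assumption applies to all three theorems.

**Assumption 3.1.** *The function $f$ is twice continuously differentiable and $c$ is real analytic on $\mathbb R^n$. The run is infinite, $x_k\to x_*$, and $\{W_k\}$ is bounded.*

**Theorem 3.2.** *If the run is normal and $c_*=0$, then $\pi_k\lesssim\sqrt k$. More precisely, either $\{\pi_k\}$ is bounded and $x_k\to x_*$ R-linearly, or there is a rational $\ell\ge2$ such that*
$$e_k\asymp k^{-1/(2\ell-2)}\quad\text{and}\quad\|c_k\|\asymp k^{-\ell/(2\ell-2)}.$$
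*In the second case, if the run is also transversal, then $\pi_k\asymp\sqrt k$.*

**Theorem 3.3.** *Suppose that $\nabla^2f\preceq2\theta I$ near $x_*$ and that $\{\pi_k\}$ is unbounded.*

*(a) If the run is weakly transversal and $c_*=0$, then for some rational $\ell\ge2$,*
$$\pi_k\asymp D_k^{1-\ell}\lesssim\sqrt k .$$

*(b) Suppose that the run is transversal and $\{\|c_k\|\}$ is eventually nonincreasing. If $c_*=0$, then $\pi_k\gtrsim k^{1/3}$. If $c_*\ne0$, then for some rational $\ell\ge2$,*
$$\limsup_{k\to\infty}\ \pi_k\,k^{-(\ell-1)/(2\ell-3)}>0 .$$
*Since $(\ell-1)/(2\ell-3)>\frac12$, the limit of such a run is feasible if and only if $\pi_k=O(\sqrt k)$.*

The curvature bound holds for every linear objective. For other objectives it holds on a given bounded region once the parameter $\theta$ is large enough. With a single constraint, the transversality hypothesis can be removed generically.

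**Theorem 3.4.** *Let $t=1$ and $n\ge2$, and fix $c$. For almost every $g\in\mathbb R^n$, every exact run for $f(x)=g^Tx$ with a feasible limit has $\pi_k\lesssim\sqrt k$.*

### 3.1. The Order of a Descent Sequence

Up to Corollary 3.7, $h$ may be any function analytic near $x_*$. We use the inequalities of Łojasiewicz [12] and of Bochnak and Łojasiewicz [5]: there are $C>0$ and $N\ge2$ such that, near $x_*$,

$$|h(x)-h_*|^{1-1/N}\le C\|\nabla h(x)\|,\tag{3.1}$$

$$|h(x)-h_*|\le C\|x-x_*\|\,\|\nabla h(x)\|.\tag{3.2}$$

We call globally subanalytic sets and maps *definable*. This class contains the restrictions of analytic functions to compact balls and is closed under first-order definitions. We use the following standard facts [10].

- Definable families of nonempty sets have definable selections.
- Definable sets and maps have finite $C^1$ cell decompositions. In particular, the boundary of a definable set has measure zero.
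- In a definable family of functions of one variable, the number of intervals of monotonicity is bounded.
- A positive definable function of $r$ is asymptotic to $ar^m$ as $r\downarrow0$, with $a>0$ and $m$ rational.

The first lemma describes the region where (3.2) is tight up to a constant. It is a variant of the finiteness of characteristic exponents in [11].

**Lemma 3.5.** *For $K>0$, let*
$$V\triangleq\{x: h(x)>h_*,\ \|x-x_*\|\,\|\nabla h(x)\|\le K(h(x)-h_*)\}.$$
*There is $C>0$ such that, near $x_*$, the set $V$ is the union of finitely many sets*
$$V_m\triangleq\{x\in V: C^{-1}\le(h(x)-h_*)/\|x-x_*\|^m\le C\},\qquad m\in\mathbb Q .$$

*Proof.* Take $x_*=0$ and $h_*=0$, and restrict $V$ to a small ball. Let $S=\{(\|x\|,h(x)):x\in V\}$. Choose a definable map $\xi:S\to V$ with $\|\xi(r,s)\|=r$ and $h(\xi(r,s))=s$.

For small $r$, the set $S$ is a finite union of graphs $s=a(r)$ and strips $a(r)<s<b(r)$. We may arrange that on each strip $\xi$ is $C^1$ and every coordinate of $\partial_s\xi$ has constant sign. Then $\int_{a(r)}^{b(r)}\|\partial_s\xi\|\,ds\le2nr$. Moreover,
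$$1=\nabla h(\xi)^T\partial_s\xi\le(Ks/r)\|\partial_s\xi\|,$$
so $\int_{a(r)}^{b(r)}ds/s\le2nK$. Hence $a(r)>0$ and $b(r)\le e^{2nK}a(r)$. The result follows because each of the finitely many functions $a$ is asymptotic to a multiple of a rational power of $r$. □

We now show that a descent sequence selects a single exponent.

**Lemma 3.6.** *Let $\nabla h_*=0$ and $y_i\to x_*$, and suppose that $H_i\triangleq h(y_i)-h_*$ is positive and nonincreasing. Let $\rho_i\asymp\|y_i-x_*\|$, and suppose that $b_i\triangleq\max\{\rho_i-\rho_{i+1},0\}$ satisfies*

$$b_i\lesssim\|\nabla h(y_i)\|\quad\text{and}\quad\|\nabla h(y_i)\|\,b_i\lesssim H_i-H_{i+1}.\tag{3.3}$$

*Then there is a rational $m\ge2$ such that $H_i\asymp\rho_i^m$, and $\|\nabla h(y_i)\|\lesssim\rho_i^{m-1}$ along a subsequence. If $m>2$, then for all large $i$:*

*(i) $\rho_{i+1}\ge\rho_i/2$;*

*(ii) some $j<i$ has $2\rho_i\le\rho_j\le4\rho_i$;*

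*(iii) $\rho_i^{2-m}\lesssim i$.*

*Proof.* All indices below are large. By concavity, (3.1), and (3.3),
$$H_i^{1/N}-H_{i+1}^{1/N}\ge\tfrac1NH_i^{1/N-1}(H_i-H_{i+1})\gtrsim b_i .$$
Summing this inequality and using $\nabla h_*=0$, we obtain

$$\rho_i^N\lesssim H_i\lesssim\rho_i^2.\tag{3.4}$$

Choose $\gamma_1,\gamma_2>0$ with $\rho_i\ge\gamma_1\|y_i-x_*\|$ and $H_i-H_{i+1}\ge\gamma_2\|\nabla h(y_i)\|b_i$. Apply Lemma 3.5 with $K=(N+1)/(\gamma_1\gamma_2)$. If $y_i\notin V$, then for $1\le q\le N+1$ Bernoulli's inequality gives

$$\frac{H_{i+1}}{H_i}\le1-(N+1)\frac{b_i}{\rho_i}\le\Big(1-\frac{b_i}{\rho_i}\Big)^q\le\Big(\frac{\rho_{i+1}}{\rho_i}\Big)^q.\tag{3.5}$$

If $V$ were visited only finitely often, the choice $q=N+1$ would give $H_i\lesssim\rho_i^{N+1}$, contrary to (3.4). We may therefore let $m$ be the largest exponent for which $V_m$ is visited infinitely often. Then $2\le m\le N$ by (3.4), and the visits to $V_m$ provide the stated subsequence.

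Put $Q_i=H_i/\rho_i^m$. By the maximality of $m$, the values $Q_i$ are bounded away from zero at the visits to $V$. By (3.5), $Q_i$ is at least its value at the next such visit. Thus $Q_i\gtrsim1$.

If $m=2$, then $Q_i\lesssim1$ by (3.4). Let $m>2$, and note that (3.3) implies

$$b_i^2\lesssim H_i-H_{i+1}\le H_i.\tag{3.6}$$

Let $\bar Q$ bound $Q_i$ at the visits to $V_m$. At these visits (3.6) gives $b_i=o(\rho_i)$, so $\rho_{i+1}\ge\rho_i/2$ and $Q_{i+1}\le2^m\bar Q$. Now suppose that $Q_i\le2^m\bar Q$. Then $y_i$ lies in no $V_{m'}$ with $m'<m$, since there $Q_i\gtrsim\rho_i^{m'-m}\to\infty$. Hence $y_i\in V_m$ or $y_i\notin V$, and in either case $Q_{i+1}\le2^m\bar Q$. By induction, $H_i\asymp\rho_i^m$.

Statement (i) now follows from (3.6). For (ii), take the last $j<i$ with $\rho_j\ge2\rho_i$. This index tends to infinity with $i$, and (i) gives $\rho_j\le2\rho_{j+1}\le4\rho_i$. Finally, by the Cauchy–Schwarz inequality and (3.6),
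$$\rho_i^2\le\Big(\sum_{l=j}^{i-1}b_l\Big)^2\lesssim iH_j\lesssim i\rho_i^m,$$
which is (iii). □

The following consequence is independent of Algorithm TRINS.

**Corollary 3.7.** *Suppose that $x_k\to x_*$, $\nabla h_k\neq0$, and*
$$\|x_{k+1}-x_k\|\lesssim\|\nabla h_k\|,\qquad\|\nabla h_k\|^2\lesssim h_k-h_{k+1}.$$
*Then $h_k-h_*\asymp e_k^m$ for a rational $m\ge2$. If $m=2$, the convergence is R-linear. Otherwise, $e_k\asymp k^{-1/(m-2)}$.*

*Proof.* Lemma 3.6 applies with $y_k=x_k$ and $\rho_k=e_k$. By (3.2), we then have $H_k-H_{k+1}\gtrsim H_k^{2-2/m}$. For $m=2$ this is linear convergence. For $m>2$, convexity gives $H_{k+1}^{2/m-1}-H_k^{2/m-1}\gtrsim1$, so $e_k^{2-m}\gtrsim k$. The reverse estimate is Lemma 3.6(iii). □

We return to $h=\frac12\|c\|^2$.

**Lemma 3.8.** *If $c_*=0$, the exponent in Lemma 3.6 satisfies $m=2$ or $m\ge4$.*

*Proof.* With $y=x-x_*$, we have $c(x)=A_*y+O(\|y\|^2)$ and $\nabla h(x)=A_*^TA_*y+O(\|y\|^2)$. Since $\|A_*y\|\le C\|A_*^TA_*y\|$, it follows that $\|c(x)\|\lesssim\|\nabla h(x)\|+\|y\|^2$. Along the subsequence in Lemma 3.6 this gives $\rho_i^{m/2}\lesssim\rho_i^{m-1}+\rho_i^2$, which excludes $2<m<4$. □

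### 3.2. Growth Estimates

Lemmas 3.5 and 3.7 of [8] give

$$\|c_k\|P_k\gtrsim\|\nabla h_k\|^2\quad\text{and}\quad\|u_k\|\lesssim1.\tag{3.7}$$

Also, (3.2) implies

$$\|c_k\|\,|z_k|\le2|h_k-h_*|\lesssim e_k\|\nabla h_k\|.\tag{3.8}$$

The next lemma adapts computations from Lemmas 3.16 and 3.17 of [8].

**Lemma 3.9.** *We have $g_k^Td_k+\Theta_k\lesssim\|\nabla h_k\|$ and $\alpha_k\pi_k\gtrsim1$. At iterations where $\pi_k>\pi_{k-1}$,*

$$0<\pi_k\|\nabla h_k\|\lesssim\|c_k\|\quad\text{and}\quad\pi_k|z_k|\lesssim e_k.\tag{3.9}$$

*Proof.* Under (2.2), the first estimate follows from $\|v_k\|\le\omega\|\nabla h_k\|$. Under (2.3), it follows from (3.7) and
$$g_k^Td_k+\Theta_k\le g_k^Tv_k-v_k^TW_ku_k+\zeta\|v_k\|.$$

All trial points lie in a fixed ball, so for $\alpha\in[0,1]$,

$$\phi(x_k+\alpha d_k;\pi_k)\le\phi(x_k;\pi_k)-\alpha\Delta m_k+C\pi_k\alpha^2\|d_k\|^2.\tag{3.10}$$

By (2.6) and (3.7), $\Delta m_k\gtrsim\|d_k\|^2$. Hence $\alpha_k\gtrsim1/\pi_k$.

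At an increase we have $P_k>0$, so $\nabla h_k\ne0$ and
$$\pi_k^{trial}\lesssim\|\nabla h_k\|/P_k\lesssim\|c_k\|/\|\nabla h_k\|.$$
The last ratio is at least $1/\|A_k\|$, so it also absorbs $\delta_\pi$. This proves the first part of (3.9), and (3.8) gives the second. □

We next modify the scaled penalty function of [8, Lemma 3.11] by replacing the global infimum of $f$ with its infimum over the remaining iterates:
$$\Phi_k\triangleq z_k+\frac{f_k-f_*+D_k}{\pi_k}.$$
Call $k$ a *record* if $f_k\le f_j$ for all $j\ge k$. At a record, $D_k=f_*-f_k$ and $\Phi_k=z_k$. At any other index, $D_{k+1}=D_k$.

**Lemma 3.10.** *The sequence $\{\Phi_k\}$ is nonincreasing, tends to zero, and satisfies*

$$\Phi_k-\Phi_{k+1}\ge\eta\sigma\alpha_kP_k+(D_k-D_{k+1})/\pi_k.\tag{3.11}$$

*Consequently, if $j$ is a record and $k\ge j$, then*

$$z_j\ge\sum_{l\ge j}\frac{D_l-D_{l+1}}{\pi_l}\ge\frac{D_j-D_k}{\pi_k}.\tag{3.12}$$

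*Proof.* By (2.6) and (2.7),

$$(f_k-f_{k+1})+\pi_k(z_k-z_{k+1})\ge\eta\sigma\alpha_k\pi_kP_k.\tag{3.13}$$

Divide by $\pi_k$, and use $f_{k+1}-f_*+D_{k+1}\ge0$ and $\pi_{k+1}\ge\pi_k$, to obtain (3.11). Since $x_k\to x_*$, we have $\Phi_k\to0$. Summation gives (3.12). □

We can now prove the first two theorems.

*Proof.* (Theorem 3.2) On a normal run, (3.7) gives $\|d_k\|^2\lesssim\|c_k\|P_k=o(P_k)$. Hence $\alpha_k=1$ for large $k$ by (2.6) and (3.10). By (2.4) and Taylor's theorem, $\|c_{k+1}\|\le\|c_k\|-\frac\epsilon2P_k$. Therefore
$$h_k-h_{k+1}\gtrsim\|c_k\|P_k\gtrsim\|\nabla h_k\|^2,$$
and Corollary 3.7 applies. With $\ell=m/2$ we have $\|c_k\|\asymp e_k^\ell$, and (3.9) gives $\pi_k\lesssim e_k^{1-\ell}$ at every increase.

If $\ell=1$, then $\{\pi_k\}$ is bounded and the convergence is R-linear. Otherwise $\ell\ge2$ by Lemma 3.8, Corollary 3.7 gives the stated rates, and $\pi_k\lesssim\sqrt k$.

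If in the second case the run is transversal, then $D_k\asymp k^{-1/(2\ell-2)}$. Fix $M$ such that $D_{\lfloor k/M\rfloor}\ge2D_k$ for large $k$, and let $j$ be the first record with $j\ge\lfloor k/M\rfloor$. Then $D_j\ge2D_k$, so $j<k$, and (3.12) gives $\pi_k\ge D_k/\|c_j\|\gtrsim\sqrt k$. □

*Proof.* (Theorem 3.3) We begin with estimates that need only weak transversality and hold for either type of limit.

There are infinitely many increases of $\pi_k$. By (3.9), $\nabla h_*=0$ and $x_k\ne x_*$ at each increase, so $D_k>0$ for all $k$. Hence there are infinitely many records $k_1<k_2<\cdots$, all belonging to $\mathcal U$. Put $y_i=x_{k_i}$ and $\rho_i=D_{k_i}$. Then $\rho_i\asymp\|y_i-x_*\|$, and
$$D_k=\rho_i\quad\text{for } k_{i-1}<k\le k_i.$$
By Lemma 3.10, $z_{k_i}$ is positive and nonincreasing, and so is $H_i=h(y_i)-h_*$.

The curvature bound, (3.7), and Lemma 3.9 give
$$f_{k+1}-f_k\le\alpha_k(g_k^Td_k+\theta\|d_k\|^2)\le\alpha_k(g_k^Td_k+\Theta_k+C\|v_k\|)\lesssim\alpha_k\|\nabla h_k\|.$$
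For $k=k_i$, this estimate, (3.7), and (3.11) yield
$$\rho_i-\rho_{i+1}\le f_{k+1}-f_k\lesssim\alpha_k\|\nabla h_k\|,$$
$$H_i-H_{i+1}\ge\tfrac12\|c_k\|(\Phi_k-\Phi_{k+1})\gtrsim\alpha_k\|\nabla h_k\|^2 .$$
Thus (3.3) holds, and Lemma 3.6 supplies an exponent $m$. Let $\ell=m/2$ if $c_*=0$, and let $\ell=m$ otherwise. Then $z_{k_i}\asymp\rho_i^\ell$. Since $\{\Phi_k\}$ is nonincreasing, $\Phi_k\gtrsim D_k^\ell$.

At an increase, (3.9) and weak transversality give
$$\pi_k\Phi_k\le\pi_k|z_k|+|f_k-f_*|+D_k\lesssim D_k .$$
Because $\{D_k\}$ is nonincreasing and $\ell\ge1$, we conclude for all large $k$ that

$$\pi_k\lesssim D_k^{1-\ell}.\tag{3.14}$$

If $m>2$ and $k_{i-1}<k\le k_i$, choose $j$ as in Lemma 3.6(ii) and apply (3.12) to the record $k_j$. This gives $\pi_k\ge\rho_i/z_{k_j}\gtrsim\rho_i^{1-\ell}$, so

$$\pi_k\asymp D_k^{1-\ell}\qquad\text{if } m>2.\tag{3.15}$$

(a) Since $\{\pi_k\}$ is unbounded, (3.14) forces $\ell>1$. By Lemma 3.8, $\ell\ge2$. For $k_{i-1}<k\le k_i$, (3.15) and Lemma 3.6(iii) give
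$$\pi_k^2\asymp\rho_i^{2-m}\lesssim i\le k+1 .$$

(b) We first claim that $z_k\asymp D_k^\ell$. Monotonicity gives $z_{k_i}\le z_k\le z_{k_{i-1}}$ for $k_{i-1}<k\le k_i$. This proves the lower bound, and with Lemma 3.6(i) it proves the upper bound when $m>2$. If $m=2$, then $c_*\neq0$ by the proof of (a), and $z_k\lesssim e_k^2\lesssim D_k^2$.

Set $q=3\ell-3$ if $c_*=0$, and $q=2\ell-3$ otherwise. Then $q\ge1$. By (3.7), (3.8), and transversality,
$$P_k\gtrsim\|c_k\|z_k^2/D_k^2\gtrsim D_k^{q+1}.$$
For small $\delta>0$, let $a,\dots,b$ be the indices, if any, with $\delta/2<D_k\le\delta$. Summing (3.13), and using $\alpha_k\pi_k\gtrsim1$, the monotonicity of $\{z_k\}$, and (3.14), we find
$$(b-a)\,\delta^{q+1}\lesssim f_a-f_b+\pi_bz_a\lesssim\delta .$$
Adding these counts over dyadic values of $\delta$ gives

$$k\lesssim D_k^{-q}.\tag{3.16}$$

If $m>2$, then (3.15) and (3.16) give $\pi_k\gtrsim k^{(\ell-1)/q}$, which is the assertion for both types of limit.

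There remains the case $c_*\neq0$ and $\ell=m=2$, in which $q=1$. For a record $j$, let $\beta_j=\sup_{l\ge j}\pi_lD_l$. By (3.12),
$$D_j^2\gtrsim z_j\ge\frac1{\beta_j}\sum_{l\ge j}D_l(D_l-D_{l+1})\ge\frac{D_j^2}{2\beta_j}.$$
Hence $\limsup\pi_kD_k>0$, and (3.16) gives $\limsup\pi_k/k>0$. □

### 3.3. A Single Constraint

Let $t=1$ and $n\ge2$. On the set $X\triangleq\{x:\nabla h(x)\ne0\}$, define the unit normal $\mathcal N\triangleq\nabla h/\|\nabla h\|$. The next lemma is a real version of the transversality of generic polar curves (cf. [14]). We give a direct proof.

**Lemma 3.11.** *Almost every unit vector $\nu$ has the following property. If $y_i\in X$, $y_i\to x_*$, $c_*=0$, and $\|\mathcal N(y_i)-\nu\|=o(\|y_i-x_*\|)$, then $\nu^T(y_i-x_*)\gtrsim\|y_i-x_*\|$.*

*Proof.* By countability, we may restrict $X$ to an open ball. The set $\{(\mathcal N(x),|c(x)|,x):x\in X\}$ is then definable and has dimension at most $n$. Apply cell decomposition to it, using finitely many definable charts on the sphere. Up to a null set, the sphere is covered by finitely many open cells $U$ with the following property. For some continuous $s_0>0$ on $U$, the solutions of
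$$\mathcal N(x)=\nu,\quad|c(x)|=s,\qquad\nu\in U,\quad0<s<s_0(\nu),$$
are given by finitely many definable $C^1$ maps $x=\xi(\nu,s)$. It suffices to treat one such map.

The limit $p(\nu)=\lim_{s\downarrow0}\xi(\nu,s)$ is definable, so after removing a closed null set we may assume that it is $C^1$. Put $R(\nu,s)=\nu^T(\xi-p)$. Differentiating $|c(\xi)|=s$ gives $\nu^T\partial_s\xi>0$ and $\nu^T\partial_\nu\xi=0$. The first relation shows that $R>0$. The second shows that the spherical gradient of $\nu^T\xi$ is $(I-\nu\nu^T)\xi$. By dominated convergence along paths, that of $\nu^Tp$ is $(I-\nu\nu^T)p$. Therefore

$$\|\xi-p\|^2/R^2=1+\|\nabla_\nu\log R\|^2.\tag{3.17}$$

We claim that (3.17) stays bounded as $s\downarrow0$ for almost every $\nu$. Otherwise it tends to infinity on a set of positive measure. For each $\nu$, the function $R$ is asymptotic to a multiple of a rational power of $s$. By countability, there are a rational $q$, an integer $M$, and a definable subset of positive measure on which $M^{-1}\le R/s^q\le M$ for $0<s<1/M$. This subset contains a closed coordinate cube. On segments parallel to the axes, $R(\cdot,s)$ has a uniformly bounded number of intervals of monotonicity. Hence the integral of $\|\nabla_\nu\log R\|$ over the cube is bounded independently of $s$. This contradicts Fatou's lemma and proves the claim.

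Thus almost every $\nu$ belongs, for some integer $M$, to the definable set on which $s_0>1/M$ and
$$\|\xi-p\|\le M\min\{R,s^{1/M}\}\quad\text{for } 0<s<1/M.$$
The boundaries of these sets are null, so we may assume that $\nu$ is an interior point of one of them.

Let $y_i=\xi(\nu_i,s_i)$ be as in the statement. Then $y_i-p(\nu_i)\to0$, so $p(\nu)=x_*$ and
$$\|p(\nu_i)-x_*\|\lesssim\|\nu_i-\nu\|=o(\|y_i-x_*\|).$$
The result follows from $\nu_i^T(y_i-p(\nu_i))\ge\|y_i-p(\nu_i)\|/M$. □

*Proof.* (Theorem 3.4) Let $g\neq0$ be such that $\nu=-g/\|g\|$ has the property in Lemma 3.11. We may assume that $\{\pi_k\}$ is unbounded. Then (3.9) gives $\nabla c(x_*)=0$, so $\|v_k\|\lesssim|c_k|\,\|\nabla c(x_k)\|\lesssim e_k^3$.

For $k\in\mathcal U$ we have $g^Td_k+\Theta_k\ge0$, by the linearity of $f$ or by (2.5). Exactness gives $g^Tu_k=-u_k^TW_kd_k$. Under either (2.2) or (2.3), these relations imply

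$$\theta\|u_k\|^2\le g^Tv_k+C\|v_k\|(\|u_k\|+\|v_k\|).\tag{3.18}$$

Since $d_k\ne0$, it follows that $v_k\neq0$. Thus $x_k\in X$ and $v_k=-\|v_k\|\mathcal N(x_k)$. Along $\mathcal U$, inequality (3.18) also gives $\|d_k\|\lesssim e_k^{3/2}$ and $\nu^T\mathcal N(x_k)\ge-o(1)$.

By the first block of (2.1), the distance from $g$ to the line spanned by $\mathcal N(x_k)$ is at most $\|W_kd_k\|$. Hence $\|\mathcal N(x_k)-\nu\|\lesssim e_k^{3/2}$, and Lemma 3.11 yields
$$D_k\ge f_*-f_k=\|g\|\,\nu^T(x_k-x_*)\gtrsim e_k\qquad(k\in\mathcal U).$$
The run is weakly transversal, so Theorem 3.3(a) applies. □

## 4. Examples

We fix $\omega$ and take $\tau=0.1$, $\eta\le10^{-2}$, and $\theta\le\frac12$, which includes the values used in [8]. The other parameters are arbitrary.

### 4.1. Sharpness of the Exponents

For even $\ell\ge2$ and $\chi\in\{0,1\}$, consider
$$\min_{(\xi,y)\in\mathbb R^2}\ -\xi\quad\text{s.t. }\ \chi+\xi^\ell+y^2=0 .$$
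If $\chi=0$, $y_0=0$, $W_k=I$, and $\xi_0>0$ is small, the exact run is the one described in §1. It is normal and transversal, and $\pi_k\asymp\sqrt k$. Tangential steps can slow it down to the lower bounds of Theorem 3.3(b).

**Proposition 4.1.** *There is an exact transversal run converging to the origin, with $W_k=\mu_kI$, $\mu_k\in[1,2)$, and decreasing $\|c_k\|$, such that $\pi_k\asymp k^{1/3}$ if $\chi=0$ and $\pi_k\asymp k^{(\ell-1)/(2\ell-3)}$ if $\chi=1$.*

*Proof.* At the current iterate, put
$$a=\ell\xi^{\ell-1},\qquad b=\omega(\chi+\xi^\ell)a,\qquad\beta=2y/a,$$
so that $\nabla c=a(1,\beta)$. We start with small $\xi_0>0$ and maintain

$$0.159\le\beta^2/b\le0.161.\tag{4.1}$$

Terms $o(1)$ refer to $\xi\downarrow0$ and are uniform under (4.1).

Let $s=0.999$ if $\beta^2/b\ge0.16$, and let $s=1.001$ otherwise. Choose $\mu\in[1,2)$ so that $\alpha=s\mu a$ is a power of $2$, and put $r=\beta^2/(\mu b)\in[0.079,0.161]$. The exact step has the components
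$$v=-\omega c\nabla c=-b(1+o(1))(1,\beta),\qquad u=\frac{\beta\,(\beta,-1)}{\mu(1+\beta^2)}.$$
It satisfies (2.3) and (2.4), and
$$g^Td=b(1-r+o(1)),\qquad\Theta=b(r/2+o(1)),\qquad P=ab(1+o(1)).$$
Thus $a\pi^{trial}=(1-r/2)/0.9+o(1)$. As long as $\xi$ decreases, the update rule keeps $\Pi\triangleq a\pi_k$ in $[1.02,1.07]$.

For a trial steplength $s'\mu a$ with $s'\in\{s,2s\}$, a second-order expansion turns (2.7) into
$$(1-\eta)(\Pi-1+r)-\Pi s'r+o(1)\ge0 .$$
The left-hand side exceeds $0.01$ for $s'=s$ and is below $-0.005$ for $s'=2s$. Since $\phi$ is convex, all larger steplengths are rejected as well. The line search therefore returns $\alpha$.

The new iterate satisfies
$$\xi^+=\xi-\alpha b(1-r+o(1)),\qquad y^+=(1-2s+o(1))\,y,\qquad c^+=c-\alpha ab(1-sr+o(1)).$$
Hence $\xi$ and $c$ decrease, and $\xi^+/\xi=1-o(1)$. The ratio $\beta^2/b$ is multiplied by $(2s-1)^2+o(1)$, which preserves (4.1).

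Finally, $\xi-\xi^+\asymp ab\asymp\xi^{q+1}$, where $q=3\ell-3$ for $\chi=0$ and $q=2\ell-3$ for $\chi=1$. Thus $\xi_k\asymp k^{-1/q}$ and $\pi_k\asymp k^{(\ell-1)/q}$. The run is transversal because $y_k=o(\xi_k)$. □

As $\ell\to\infty$, the exponents of the infeasible runs decrease to $\frac12$. Therefore $\frac12$ is the only exponent that separates the two cases of Theorem 3.3(b).

### 4.2. The Role of the Hypotheses

The square-root bound does not hold for every admissible run. Let $f=2\xi-y$, $c=(\xi^2,y^2)$, and $W_k=I$. From $s(2,3)$, with $s>0$ small, take an exact step with the Cauchy point as normal component. Then $u=0$, $g^Tv=22\omega s^3$, and $P\asymp s^4$, so $\pi\gtrsim1/s$. The iterate moves by $O(s^3)$.

Next, take the inexact step that leads to $\frac s2(2,3)$. Since $A_k$ is nonsingular, $\delta_k$ can be chosen to satisfy the first block of (2.1). We have $g^Td=-s/2+O(s^3)$ and $c+Ad=O(s^4)$, so (2.3) and (2.4) hold. The unit steplength is accepted, because $\|c\|$ falls by $\frac34+o(1)$ of its predicted reduction. Repeating these two steps gives a feasible limit with $\pi_k\gtrsim2^{k/2}$.

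The convergence of the iterates in Assumption 3.1 is also a real restriction, even for polynomial data. Write $w=x^1+\mathrm ix^2$, $p=x^3$, and $q=\frac52(1-|w|^2)$, and consider

$$\min_{x\in\mathbb R^3}\ p\quad\text{s.t. }\ \big(w(p-\mathrm iq)\big)^2=0,\tag{4.2}$$

regarded as a problem with two real constraints.

**Proposition 4.2.** *From an open set of starting points, exact runs on (4.2) with $W_k=I$ are bounded, have constant $\pi_k$ and unit steplengths, and accumulate at every point of the circle $|w|=1$, $p=0$.*

*Proof.* Let $p>0$ be small and $s=q/p\in[\frac14,1]$. Then $\|v\|=O(p^3)$. In radial, angular, and vertical components, the null space of $A$ is spanned by a unit vector $T=(-p/5,1,-q)+O(p^2)$. Hence $u=-(g^TT)T=(q+O(p^2))T$, and (2.3) holds. A unit step gives
$$p^+=p-q^2+O(p^3),\qquad q^+=q+pq-\tfrac52q^2+O(p^3),$$
and increases $\arg w$ by $q+O(p^2)$.

Since $g^Td+\Theta=-\frac12q^2+O(p^3)<0$, the penalty parameter does not change. Both $\Delta m$ and the decrease in $\phi$ equal $q^2+O(p^3)$, so the unit step is accepted. Moreover,
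$$s^+=s+p\,s(s-\tfrac12)(s-2)+O(p^2),$$
so $[\frac14,1]$ is invariant. It follows that $p_k\asymp q_k\asymp1/k$. The increments of $\arg w_k$ are positive, tend to zero, and have an infinite sum. □

## 5. Conclusion

The radius $\omega\|A_k^Tc_k\|$ makes the normal step shrink as the constraints degenerate. For the runs covered by Theorems 3.2–3.4, the resulting slowdown offsets the growth of the penalty needed at a feasible limit, and $\pi_k=O(\sqrt k)$ whatever the order of the singularity. For normal runs, Theorem 3.2 also quantifies the loss of speed anticipated in [8]: convergence is either at least R-linear, or the infeasibility has exact order $k^{-a}$ for a rational $a\in(\frac12,1]$.

Under the hypotheses of Theorem 3.3(b), the ratio $\pi_k/\sqrt k$ distinguishes feasible from infeasible limits, although $\pi_k$ diverges in both cases. This statement is asymptotic, and its constants depend on the run. The proofs allow $\omega$ to vary in a compact subinterval of $(0,\infty)$, as it does in the code of [8], but a very large cap on $\omega$ can postpone the slow regime beyond practical tolerances.

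We have not determined whether the curvature bound in Theorem 3.3 is necessary, or whether Theorem 3.4 extends to several constraints.
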